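# EXACT RATES IN THE FUNCTIONAL LIMIT LAWS FOR THE INCREMENTS OF EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $\alpha_n$ and $\beta_n$ be the uniform empirical and quantile processes, let $a_n$ satisfy the Csörgő–Révész–Stute conditions, and put $L_n=\log(1/a_n)$. Deheuvels and Mason proved that the set of normalized increments of size $a_n$ of either process converges almost surely to the Strassen set. We show that the Hausdorff distance between the two sets is almost surely $(1+o(1))\rho_n+O(L_n^{-1}\log\log n)$, where $\rho_n$ is deterministic and is given by a variational problem for an Airy eigenvalue. When $L_n/(\log\log n)^3\to\infty$, the remainder is negligible. We then obtain the exact constant in the Gaussian range, in the Poisson range and throughout the transition between them, which occurs for $na_n$ of order $(\log n)^{7/3}$.

*AMS subject classifications.* Primary 60F15, 60F17; secondary 60G15, 62G30.

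*Key words and phrases.* Functional limit laws, empirical processes, quantile processes, Hausdorff distance, shifted small balls, Santaló inequality.

## 1. Introduction.

Consider independent random variables $U_1,U_2,\dots$, each uniform on $(0,1)$. Write $\mathbb U_n$ for the right-continuous empirical distribution function of $U_1,\dots,U_n$, and $\mathbb V_n(t)=\inf\{u\ge0:\mathbb U_n(u)\ge t\}$ for its inverse. The processes $\alpha_n(t)=n^{1/2}(\mathbb U_n(t)-t)$ and $\beta_n(t)=n^{1/2}(\mathbb V_n(t)-t)$ have increment functions

$$\xi_n(a,t;s)=\alpha_n(t+sa)-\alpha_n(t),\qquad \zeta_n(a,t;s)=\beta_n(t+sa)-\beta_n(t),\qquad 0\le s\le1.\tag{1.1}$$

The Csörgő–Révész–Stute [CRS] conditions on a sequence $0<a_n<1$ are

(S.1) $a_n\downarrow0$ and $na_n\uparrow\infty$;

(S.2) $L_n/\log\log n\to\infty$, where $L_n=\log(1/a_n)$;

(S.3) $na_n/\log n\to\infty$.

Set

$$\mathcal F_n^{(1)}=\Big\{\frac{\xi_n(a_n,t;\cdot)}{(2a_nL_n)^{1/2}}:0\le t\le1-a_n\Big\},\qquad \mathcal F_n^{(2)}=\Big\{\frac{\zeta_n(a_n,t;\cdot)}{(2a_nL_n)^{1/2}}:0\le t\le1-a_n\Big\}.\tag{1.2}$$

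Let $\|\cdot\|$ be the supremum norm on $[0,1]$, with closed unit ball $\mathbb B$. Let $H$ be the Hilbert space of absolutely continuous $f$ with $f(0)=0$ and $|f|_H^2=\int_0^1\dot f^2<\infty$. Its unit ball $\mathbb S_0$ is the Strassen set. For $\tau=1,2$, we study the Hausdorff distance

$$\Delta_n^{(\tau)}=\max\Big\{\sup_{g\in\mathcal F_n^{(\tau)}}\inf_{f\in\mathbb S_0}\|g-f\|,\ \sup_{f\in\mathbb S_0}\inf_{g\in\mathcal F_n^{(\tau)}}\|g-f\|\Big\}.\tag{1.3}$$

We call its two terms the *clustering radius* and the *covering radius*. Theorem 3.1 and Remark 3.2 of Deheuvels and Mason (1992) may be stated as follows.

**THEOREM A.** *Under the CRS conditions, $\Delta_n^{(1)}\to0$ and $\Delta_n^{(2)}\to0$ almost surely.*

Later work has refined both halves of this result. For the Wiener process, Grill (1992) and Talagrand (1992) found the order of the clustering rate in Strassen's law. Using Talagrand's estimate, Berthet (1997) proved under additional growth conditions that, for a universal constant $C$, almost surely for large $n$,

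$$\mathcal F_n^{(1)}\subset\mathbb S_0+CL_n^{-2/3}\mathbb B.\tag{1.4}$$

Varron (2012) gave related bounds for global and tail processes, and Varron (2008) obtained a version of the empirical law that is uniform in the bandwidth.

Exact results on covering concern one target $f$ at a time. For the Wiener process and targets on the boundary of $\mathbb S_0$, see Csáki (1980), Gorn and Lifshits (1999) and Berthet and Lifshits (2002). For orders of magnitude, see Grill (1991) and Kuelbs, Li and Talagrand (1994). Berthet (2005) established such laws for the increments (1.1). Berthet (2010) treated empirical increments with $na_n=O((\log n)^{7/3})$, where strong approximation is too coarse, for targets whose derivative has bounded variation. The slowest rates there have order $(na_n/\log n)^{-1/2}$.

These results do not yield an equivalent of (1.3), in which the worst target may vary with $n$ and need not be regular. We prove that, under the CRS conditions alone,

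$$\Delta_n^{(\tau)}=(1+o(1))\,(2L_n)^{-2/3}Z\Big(\frac{\tau(2L_n)^{7/6}}{(na_n)^{1/2}}\Big)+O\Big(\frac{\log\log n}{L_n}\Big)\quad\text{a.s.}\tag{1.5}$$

The function $Z$ is defined in (2.3). It is continuous and positive on $[0,\infty)$, and $Z(b)=b/4$ from a finite threshold on. Both terms in (1.5) tend to zero, so (1.5) contains Theorem A. Under

(S.4) $L_n/(\log\log n)^3\to\infty$,

the first term is an almost sure equivalent of $\Delta_n^{(\tau)}$. To our knowledge, such an equivalent was not previously available for any CRS sequence.

Section 2 proves the underlying probability bounds for two random walks. Its central step uses the functional Santaló inequality to deduce clustering from covering with no loss in the constant. Section 3 establishes (1.5), and Section 4 specializes it to the different ranges of $a_n$.

## 2. Covering and clustering thresholds for Poisson and exponential walks.

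For real $v$, let

$$\mu(v)=\sup\Big\{v\int_{-1}^1xu^2\,dx-\frac12\int_{-1}^1\dot u^2\,dx:\ u(\pm1)=0,\ \int_{-1}^1u^2\,dx=1\Big\},\tag{2.1}$$

where $u$ is absolutely continuous. This is the top Dirichlet eigenvalue of $\frac12d^2/dx^2+vx$ on $(-1,1)$. The same eigenvalue problem underlies the results of Csáki (1980) and Gorn and Lifshits (1999).

Let $\mathcal A$ be the set of $\phi\in C^1[0,1]$ with $\phi(1)=0$ and $\int_0^1\phi^2=1$. For $z>0$ and $b\ge0$, define

$$e(z,b)=\inf_{\phi\in\mathcal A}\Big\{z^{-2}\int_0^1\mu(z^3\dot\phi)-\frac b6\Big|\int_0^1\phi^3\Big|\Big\},\tag{2.2}$$

$$z_*(b)=\inf\{z>0:e(z,b)\ge0\},\qquad Z(b)=\max\{z_*(b),\,b/4\}.\tag{2.3}$$

Fix $\tau\in\{1,2\}$. Let $Y_1,Y_2,\dots$ be i.i.d., where $Y_1+1$ has mean 1 and is Poisson if $\tau=1$, exponential if $\tau=2$. Thus $EY_1^2=1$ and $EY_1^3=\tau$.

We identify $x\in\mathbb R^m$ with the polygonal function taking the value $m^{-1/2}(x_1+\dots+x_k)$ at $k/m$. This embeds Euclidean $\mathbb R^m$ isometrically in $H$. Put $X=(Y_1,\dots,Y_m)$. In this section $(m,r)$ runs through any sequence with $r\to\infty$ and $m\ge r^2$, and

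$$\sigma=r^{-1/3},\qquad b=\tau r^{7/3}m^{-1/2}.\tag{2.4}$$

**THEOREM 2.1.** *For each $0<\eta<1$, we have ultimately*

$$P\big(\|X-F\|\le(1+\eta)Z(b)\sigma\big)\ge e^{-r^2/2}\quad\text{for all }F\in r\mathbb S_0,\tag{2.5}$$

$$P\big(X\notin r\mathbb S_0+(1+\eta)Z(b)\sigma\mathbb B\big)\le e^{-r^2/2}.\tag{2.6}$$

*If $b$ stays bounded, then ultimately*

$$P\big(\|X-F\|\le(1-\eta)z_*(b)\sigma\big)\le e^{-r^2/2}\quad\text{for some }F\in r\mathbb S_0.\tag{2.7}$$

The proof takes nine lemmas. The letters $C$ and $c$ denote positive constants that may change between occurrences and do not depend on $(m,r)$.

The function $\mu$ is even, convex and 1-Lipschitz, with $\mu(0)=-\pi^2/8$ and $\mu(v)/|v|\to1$ as $|v|\to\infty$. Being a simple eigenvalue, it is analytic. Hence $\mu'$ is an increasing homeomorphism of $\mathbb R$ onto $(-1,1)$. The convex conjugate $\mu^*$ is positive and continuous on $(-1,1)$, and $\mu^*(\mu'(v))=v\mu'(v)-\mu(v)$.

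**LEMMA 2.1.** (i) *We have $0<z_*(b)<\infty$. Moreover, $e(z,b)>0$ for $z>z_*(b)$, and $e(z,b)<0$ for $z<z_*(b)$.*

(ii) *The function $z_*$ is continuous on $[0,\infty)$, and $z_*(b)\le z_*(\lambda b)\le\lambda z_*(b)$ for $\lambda\ge1$. The same is true of $Z$.*

(iii) *There is a $b_*\in(0,\infty)$ such that $z_*(b)>b/4$ if and only if $b<b_*$.*

PROOF. By (2.1),

$$z^{-2}\mu(z^3v)=\sup_u\Big\{z\Big|v\int xu^2\Big|-\frac1{2z^2}\int\dot u^2\Big\},\qquad\text{where }\int\dot u^2\ge\frac{\pi^2}4.$$

So $e(z,b)+\pi^2/(8z^2)$ is nondecreasing in $z$, and $e(\lambda z,\lambda b)\ge\lambda e(z,b)$ for $\lambda\ge1$. Also $e$ is nonincreasing in $b$ and tends to $-\infty$ as $z\to0$.

We have $\mu(v)\ge\frac34|v|-C$, and $\max(1,|\int\phi^3|)\le\|\phi\|\le\int|\dot\phi|$ on $\mathcal A$. For $b<9z/2$ it follows that

$$e(z,b)\ge\frac{3z}4-\frac b6-\frac C{z^2},\qquad e(z,b)\ge\Big(1-\frac{2b}{9z}\Big)e(z,0)-\frac{2Cb}{9z^3}.$$

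These observations give (i) and (ii), the last inequality supplying continuity at 0. The first inequality also gives $z_*(b)\le b/4$ for large $b$. Since $z_*(b)/b$ is nonincreasing, (iii) follows. □

We shall measure regularity by the dual norm

$$\|F\|_*=\sup\{\langle F,G\rangle:G\in H,\ \|G\|\le1\},\tag{2.8}$$

where $\langle\cdot,\cdot\rangle$ is the inner product of $H$. This is the essential total variation on $(0,\infty)$ of $\dot F$, continued by 0 beyond 1. By Helly's theorem,

$$\mathcal C_K=\{f:|f|_H=1,\ \|f\|_*\le K\}$$

is compact in $H$. For $\theta\in\mathbb R^m$ we have $\|\theta\|_*=m^{1/2}V(\theta)$, where

$$V(\theta)=|\theta_m|+\sum_{k<m}|\theta_{k+1}-\theta_k|\ge\max_k|\theta_k|.$$

The polygonal interpolation $F^m$ of $F$ is its orthogonal projection on $\mathbb R^m$. It increases none of our three norms, and $\|F-F^m\|\le m^{-1/2}|F|_H$.

Real functions act on vectors coordinatewise. Put $I(v)=(1+v)\log(1+v)-v$ if $\tau=1$, and $I(v)=v-\log(1+v)$ if $\tau=2$. For $u\in(-1,\infty)^m$, let $Q_u$ be the law of $X$ when the mean of the Poisson or exponential variable $Y_k+1$ is changed to $1+u_k$. Then

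$$\log\frac{dQ_0}{dQ_u}(x)=-\sum_kI(u_k)-\langle I'(u),x-u\rangle.\tag{2.9}$$

Our next lemma replaces a function by the function of least energy near it, a device familiar from Grill (1991) and Kuelbs, Li and Talagrand (1994).

**LEMMA 2.2.** *For $F\in H$ and $\varepsilon>0$, there is an $F_1\in H$ such that*

$$\|F-F_1\|\le\varepsilon,\qquad|F_1|_H^2+2\varepsilon\|F_1\|_*\le|F|_H^2.\tag{2.10}$$

PROOF. Let $F_1$ minimize $|\cdot|_H$ on the closed convex set $H\cap(F+\varepsilon\mathbb B)$. Then $\langle F_1,F-G-F_1\rangle\ge0$ for $G\in H\cap\varepsilon\mathbb B$. Hence $\varepsilon\|F_1\|_*\le\langle F_1,F-F_1\rangle\le\frac12(|F|_H^2-|F_1|_H^2)$. □

Lemmas 2.3 and 2.4 will dispose of irregular functions. In both, $0<\eta<1$ is fixed, $C$ depends only on $\eta$, and $\varepsilon$ may vary with $(m,r)$ subject to

$$\varepsilon\ge(1+\eta)\frac{b\sigma}4=(1+\eta)\frac{\tau r^2}{4m^{1/2}},\qquad\varepsilon\ge r^{-1/2}.\tag{2.11}$$

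**LEMMA 2.3.** *Under (2.11), ultimately, for all $F\in r\mathbb S_0$,*

$$P(\|X-F\|\le\varepsilon)\ge\exp\big(-\tfrac12|F|_H^2-C(1+\varepsilon^{-2})\big).$$

PROOF. Let $\omega=\eta/20$. Put $\Phi(v)=v$ for $v\ge0$. For $v<0$, put

$$1+\Phi(v)=\max\{\omega,(1+v/2)_+^2\}\ \ (\tau=1),\qquad1+\Phi(v)=\max\{\omega,e^v\}\ \ (\tau=2).$$

Then $I'\circ\Phi$ vanishes at 0 and is $\omega^{-2}$-Lipschitz, and

$$I(\Phi(v))\le v^2/2,\qquad0\le\Phi(v)-v\le(\tau/4+\omega)v^2.\tag{2.12}$$

These inequalities are immediate for $v\ge0$. For $v<0$, the truncation at $\omega$ lowers $I$ and acts only when $v<-1$. If $\tau=2$, it then suffices to use $e^v-1-v\le v^2/2$. If $\tau=1$, use $0\le(1+v/2)_+^2-1-v\le v^2/4$, and note that $2(1-y)^2-I(y^2-1)$ vanishes at $y=1$ and has derivative $-4I(y-1)\le0$ on $(0,1)$.

Take $F_1$ from Lemma 2.2 with radius $\omega\varepsilon$, and set $u=F_1^m$ and $D=\{x:\|x-\Phi(u)\|\le\omega^3\varepsilon\}$. On $D$, ultimately,

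$$\|x-F\|\le\omega^3\varepsilon+m^{-1/2}\big((\tau/4+\omega)r^2+r\big)+\omega\varepsilon\le\varepsilon.$$

By (2.9), (2.10) and (2.12), we also have on $D$

$$\log(dQ_0/dQ_{\Phi(u)})\ge-\tfrac12|F_1|_H^2-\omega\varepsilon\|F_1\|_*\ge-\tfrac12|F|_H^2.$$

It remains to bound $Q_{\Phi(u)}(D)$ from below. The event $D$ says that the centered partial sums stay within $w=\omega^3\varepsilon m^{1/2}\ge cr^2$ of zero. The centered summands have variances $s_k^2\le(1+|u_k|)^2=O(r^2)$, with $\sum s_k^2\le4m$, and third absolute moments at most $Crs_k^2$.

Cut the indices into at most $1+256m/w^2$ consecutive blocks of variance between $w^2/64$ and $w^2/32$, the last possibly smaller. By Kolmogorov's inequality, the partial sums within a block stay in $[-w/2,w/2]$ with probability at least $7/8$. By the Berry–Esseen theorem, the sum over a full block has either prescribed sign with probability at least $3/8$, ultimately. Prescribe in each full block the sign opposite to that of the current position. The walk then ends each full block in $[-w/2,w/2]$ and never leaves $[-w,w]$. Thus $Q_{\Phi(u)}(D)\ge4^{-1-256m/w^2}$. □

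The following inequality is an analogue for $X$ of the Gaussian bound of Talagrand (1992). The random rounding in its proof is in the spirit of Maurey's method [Pisier (1981)].

**LEMMA 2.4.** *Under (2.11), with $R^2=r^2+C(1+\varepsilon^{-2})$, ultimately*

$$P(X\notin R\mathbb S_0+\varepsilon\mathbb B)\le e^{-1-r^2/2}.$$

PROOF. Put $q=(1+\eta/2)\tau/2$ and $\psi(v)=\log Ee^{vY_1}$. The power series of $\psi$ shows that $\psi''$ is bounded on a neighborhood of $[-1/q,1/q]$ and that

$$\psi(v)\le\frac{v^2}{2(1-q|v|)},\qquad|v|<1/q.\tag{2.13}$$

Let $M\in[m,2m)$ be a power of 2, and let $\{h_j\}$ be the orthonormal Haar basis of $\mathbb R^M$. The *level* $\ell\in\{2,4,\dots,M\}$ of $h_j$ is the size of its support, and at most $2M/\ell$ vectors have level $\ell$. If $\theta\in\mathbb R^m$ is continued by zeros and written as $\sum c_jh_j$, then

$$\sum_{j\text{ of level }\ell}|c_j|\le2\ell^{1/2}V(\theta).$$

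Let $N$ be a large number, to be chosen below. For $h_j$ of level $\ell$, set

$$y=\ell/N,\qquad\delta_j=\min(1,y^{1/4}),\qquad\kappa_j=\min(y^{-1/8},y^{-1}).$$

Give the lattice point $\vartheta=\sum n_j\delta_jh_j$, $n_j\in\mathbb Z$, the weight $\pi(\vartheta)=\prod_j\tanh(\kappa_j/2)e^{-\kappa_j|n_j|}$. These weights sum to 1. By Markov's inequality, outside an event of probability $e^{-1-r^2/2}$, every lattice point satisfies

$$\sum_{k\le M}\vartheta_kY_k\le\sum_{k\le M}\psi(\vartheta_k)-\log\pi(\vartheta)+1+r^2/2.\tag{2.14}$$

Fix an outcome for which (2.14) holds, and let $\theta\in\mathbb R^m$ satisfy $\max|\theta_k|\le1/q$. Round each $c_j/\delta_j$ at random to an adjacent integer $n_j$, without bias, and denote the corresponding expectation by $E'$. Then

$$E'\vartheta=\theta,\qquad E'|n_j|=|c_j|/\delta_j,\qquad E'(n_j\delta_j-c_j)^2\le\min(1,|c_j|).$$

Since $y$ runs through a geometric progression of ratio 2,

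$$\begin{aligned}-E'\log\pi(\vartheta)&\le2N^{1/2}V(\theta)\sum_y\min(y^{1/8},y^{-1/2})+\frac{2M}N\sum_y\frac1y\log\coth\frac{\min(y^{-1/8},y^{-1})}2\\&\le C\big(N^{1/2}V(\theta)+m/N\big).\end{aligned}$$

Treating $\ell<N$ and $\ell\ge N$ separately gives a bound of the same form for $E'\sum_k(\vartheta_k-\theta_k)^2$. Moreover, $\max|\vartheta_k-\theta_k|\le CN^{-1/4}$. Averaging (2.14) and applying Taylor's formula to $\psi$, we obtain, for $N$ large,

$$\langle\theta,X\rangle\le\sum_k\psi(\theta_k)+C_1N^{1/2}V(\theta)+C_1m/N+1+r^2/2,\tag{2.15}$$

where $C_1$ depends only on $\eta$.

Choose $N$ by $C_1N^{1/2}=\eta\varepsilon m^{1/2}/8$, so that $N\to\infty$. With a suitable $C$ in the definition of $R$, the last three terms of (2.15) total at most $R^2/2$. Note that $R\sim r$. For $0\ne g\in\mathbb R^m$, apply (2.13) and (2.15) to $\theta=g/(q\max|g_k|+|g|_H/R)$. By (2.11), ultimately,

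$$\langle g,X\rangle\le R|g|_H+\big(qR^2/2+\eta\varepsilon m^{1/2}/8\big)V(g)\le R|g|_H+\varepsilon\|g\|_*.$$

The right side is the support function of $(R\mathbb S_0\cap\mathbb R^m)+(\varepsilon\mathbb B\cap\mathbb R^m)$. This compact convex set therefore contains $X$. □

Near a regular function we can compare $X$ with the interpolation $W^m$ of a standard Wiener process $W$. Changes of measure were used for shifted Poisson balls by Deheuvels and Lifshits (2003) and Shmileva (2003). We need arbitrary sets, and so we couple after changing the measure.

**FACT 1** [Sakhanenko (1984); see Zaitsev (2002), Theorem 1]. *Let $T_1,\dots,T_m$ be independent and centered, with $E|T_k|^3e^{|T_k|/\lambda}\le\lambda ET_k^2$. They can be constructed together with independent centered normal variables $T_k'$ of the same variances so that, for an absolute $c>0$,*

$$E\exp\Big(\frac c\lambda\max_j\Big|\sum_{k\le j}(T_k-T_k')\Big|\Big)\le1+\frac1\lambda\Big(\sum_kET_k^2\Big)^{1/2}.$$

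When $b\to b_0<\infty$, we write $\chi(f)=(b_0/6)\int_0^1\dot f^3$.

**LEMMA 2.5.** *Suppose $b\to b_0<\infty$, and fix $f\in\mathcal C_K$ and $\eta>0$. For each sufficiently small $\delta>0$, the following holds ultimately. If $A\subset\mathbb R^m\cap(rf+\delta r\mathbb B)$ is Borel and $A^+$ is its open $\eta\sigma$-neighborhood in $(\mathbb R^m,\|\cdot\|)$, then*

$$P(X\in A)\le e^{(\chi(f)+\eta)r^{2/3}}P(W^m\in A^+)+e^{-(1/2+\delta)r^2},\tag{2.16}$$

$$P(W^m\in A)\le e^{(-\chi(f)+\eta)r^{2/3}}P(X\in A^+)+e^{-(1/2+\delta)r^2}.\tag{2.17}$$

PROOF. Let $u=rf^m$ and $\eta'=\eta/(3K)$, noting that $K\ge1$. We have $\max|u_k|\le Krm^{-1/2}\to0$. So Fact 1 applies, with a fixed $\lambda$, to the centered coordinates under $Q_u$. Their standard deviations $s_k$ satisfy $\sum(s_k-1)^2\le Cr^2$.

Divide the normal variables by $s_k$, and bound the resulting change by the Gaussian maximal inequality. This produces $\tilde X$ with law $Q_u$ and $\tilde W$ with the law of $W^m+u$ such that, ultimately,

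$$P(\|\tilde X-\tilde W\|\ge\eta'\sigma)\le Cm^{1/2}e^{-c\sigma m^{1/2}}+2e^{-c\sigma^2m/r^2}\le e^{-c_1r^2}.\tag{2.18}$$

Here we used $\sigma m^{1/2}\ge\max\{m^{1/3},r^2/(b_0+1)\}$. The constant $c_1>0$ does not depend on $\delta$.

Let $\Lambda(x)$ be the right side of (2.9), and let $\Lambda_0(x)=-\frac12|u|_H^2-\langle u,x-u\rangle$ be its Gaussian counterpart. Since $I(v)=v^2/2-\tau v^3/6+O(v^4)$ and $I''(v)=1+O(v)$,

$$\sum I(u_k)=\tfrac12|u|_H^2-(\chi(f)+o(1))r^{2/3},\qquad\|I'(u)-u\|_*\le Cr^2m^{-1/2}\le C\sigma.$$

Suppose that $\|x-x'\|<\eta'\sigma$ and that one of $x,x'$ lies in $A$. For small $\delta$, ultimately,

$$|\Lambda(x)-\Lambda_0(x')-\chi(f)r^{2/3}|\le(o(1)+C\delta+K\eta')r^{2/3}\le\eta r^{2/3}.$$

On $A$, both $\Lambda$ and $\Lambda_0$ are ultimately at most $-r^2/2+C\delta r^2$. Now write

$$P(X\in A)=E[e^{\Lambda(\tilde X)};\tilde X\in A],\qquad P(W^m\in A)=E[e^{\Lambda_0(\tilde W)};\tilde W\in A].$$

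Splitting each expectation according to the event in (2.18), and taking $(C+1)\delta\le c_1$, gives both inequalities. □

We turn to the Wiener process. Put $\Psi(F,\varepsilon)=\log E[\exp(\int\dot F\,dW);\|W\|\le\varepsilon]$. The Cameron–Martin formula reads

$$P(\|W-F\|\le\varepsilon)=\exp\big(-\tfrac12|F|_H^2+\Psi(F,\varepsilon)\big).\tag{2.19}$$

For a fixed direction, the asymptotics of (2.19) are due to Gorn and Lifshits (1999). We include the short upper bound for completeness. The lower bound will be needed uniformly over whole neighborhoods in the supremum norm.

**LEMMA 2.6.** *If $f\in H$, $\dot f=\phi\in\mathcal A$ and $z>0$, then $\Psi(rf,z\sigma)\le r^{2/3}z^{-2}\int_0^1\mu(z^3\dot\phi)+O(1)$.*

PROOF. Set $T=(z\sigma)^{-2}$ and $v(t)=-z^3\dot\phi(t/T)$. Integration by parts and scaling give

$$e^{\Psi(rf,z\sigma)}=E\Big[\exp\int_0^Tv(t)W(t)\,dt;\ \sup_{t\le T}|W(t)|\le1\Big].$$

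For constant $v$, the killed Feynman–Kac semigroup has norm $e^{t\mu(v)}$ on $L^2(-1,1)$. The first unit of time contributes a bounded factor, and $W(1)$ has a bounded density. Approximating $v$ uniformly by step functions, we bound the expectation by $C\exp\int_0^T\mu(v(t))\,dt$. □

**LEMMA 2.7.** *Let $p:[0,1]\to(-1,1)$ be smooth with $p(0)=0$, and let $0<\eta<1$. For all small $\varepsilon$ and all $F\in H$,*

$$\Psi(F,(1+\eta)\varepsilon)\ge\varepsilon\langle F,p\rangle-\varepsilon^{-2}\Big(\int_0^1\mu^*(p)+\eta\Big).$$

PROOF. Let $\nu$ be a law with finite entropy $\operatorname{Ent}(\nu)$ relative to Wiener measure. Its mean $M$ lies in $H$. If $\nu$ is carried by $\varepsilon'\mathbb B$, Jensen's inequality gives $\Psi(F,\varepsilon')\ge\langle F,M\rangle-\operatorname{Ent}(\nu)$. Translating $\nu$ by $\varepsilon p-M$ makes its mean $\varepsilon p$ and adds $\frac12(\varepsilon^2|p|_H^2-|M|_H^2)\le C\varepsilon^2$ to its entropy.

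By scaling, it therefore suffices to construct, for large $T=\varepsilon^{-2}$, a law on $C[0,T]$ with three properties:

(a) its paths are bounded by $1+\eta/2$;

(b) its mean is uniformly within $\eta/2$ of $p(\cdot/T)$;

(c) its entropy is at most $T(\int\mu^*(p)+\eta/2)$.

Let $B$ be a Brownian bridge on $[0,\ell]$, and put

$$\Gamma_\ell(v)=\log E\Big[\exp\Big(v\int_0^\ell B\Big);\ \sup|B|\le1\Big].$$

Let $\nu_{\ell,v}$ be the bridge law reweighted by this integrand and normalized, and let $M_{\ell,v}$ be its mean function. Then $M_{\ell,0}=0$, $|\partial_vM_{\ell,v}|\le\ell$ and $\int_0^\ell M_{\ell,v}=\Gamma_\ell'(v)$. The entropy of $\nu_{\ell,v}$ relative to the bridge law is $v\Gamma_\ell'(v)-\Gamma_\ell(v)$.

The eigenfunction expansion for the operator in (2.1) gives $e^{\Gamma_\ell(v)}=(2\pi\ell)^{1/2}\sum_je^{\ell\mu_j(v)}u_j(0)^2$, with $\mu_1=\mu$ and $u_1(0)>0$. Hence $\Gamma_\ell/\ell\to\mu$ as $\ell\to\infty$. By convexity, this convergence and that of the derivatives are locally uniform.

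Put $v(\cdot)=(\mu')^{-1}(p(\cdot))$. For $0<s<\ell$, take the nodes $0,s,s+\ell,\dots$, stopping at the first one that is at least $T$. A Wiener path is the sum of its polygon through these nodes and of independent bridges. Change the laws of these components, keeping them independent, as follows.

Condition the polygon to stay in $[-\eta/2,\eta/2]$. It remains centered, and for $\ell\ge1$ the entropy cost is at most $(T/\ell+2)\log(C\ell^{1/2}/\eta)$. Give the first bridge the law $\nu_{s,0}$, at cost at most $-\Gamma_\ell(0)$. Give the bridge starting at any later node $t_j$ the law $\nu_{\ell,v(t_j/T)}$. Finally, restrict to $[0,T]$ and average over $s$ uniform on $(0,\ell)$.

Property (a) is clear. Entropy is convex and decreases under restriction, so (c) holds if first $\ell$ and then $T$ is large. For $t\ge\ell$, the mean at $t$ is

$$\frac1\ell\int_0^\ell M_{\ell,v((t-y)/T)}(y)\,dy=\frac1\ell\Gamma_\ell'(v(t/T))+o(1),$$

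uniformly in $t$ as $T\to\infty$. For $t<\ell$, both the mean and $p(t/T)$ tend to 0 uniformly, because $v(0)=0$. This gives (b). □

**LEMMA 2.8.** *Suppose $b\to b_0<\infty$, and let $z>z_*(b_0)$ and $f\in\mathcal C_K$. There are $c_f,\delta_f>0$ such that, ultimately,*

$$\Psi(F,z\sigma)\ge(|\chi(f)|+c_f)r^{2/3}\quad\text{for all }F\in H\cap(rf+\delta_fr\mathbb B).$$

PROOF. Fix $z_1\in(z_*(b_0),z)$, and continue $\phi=\dot f$ by 0 beyond 1. Let $k$ be a smooth probability density with compact support in $(0,h)$. For $0\le t\le1$, define

$$\phi_h(t)=\int\phi(t+s)k(s)\,ds,\qquad q(t)=\mu'(-z_1^3\dot\phi_h(t)),\qquad p(t)=\int q(t-s)k(s)\,ds,$$

with $q=0$ on $(-\infty,0)$. The function $p$ satisfies the assumptions of Lemma 2.7. Fubini's theorem gives $\langle f,p\rangle=-\int_0^1q\dot\phi_h$, and Jensen's inequality gives $\int_0^1\mu^*(p)\le\int_0^1\mu^*(q)+h\mu^*(0)$. Therefore

$$z_1\langle f,p\rangle-z_1^{-2}\int_0^1\mu^*(p)\ge z_1^{-2}\int_0^1\mu(z_1^3\dot\phi_h)-Ch.$$

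We have $\phi_h(1)=0$, $\int|\dot\phi_h|\le K$, and $\phi_h\to\phi$ in $L^3$ as $h\to0$. Normalize $\phi_h$ in $L^2$ and recall that $\mu$ is Lipschitz. The right side is then seen to be at least $e(z_1,b_0)+|\chi(f)|-o(1)$, where $e(z_1,b_0)>0$.

Fix a small $h$, and apply Lemma 2.7 with $\varepsilon=z_1\sigma$ and a small $\eta$. Since $|\langle F-rf,p\rangle|\le\delta_fr\|p\|_*$, the assertion follows for small $\delta_f$. □

The passage from covering to clustering rests on the next fact.

**FACT 2** [Lehec (2009), Theorem 2]. *Let $g_1,g_2\ge0$ be Borel functions on $\mathbb R^m$ with $g_1(x)g_2(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $g_1$ has its barycenter at 0, then $\int g_1\int g_2\le(2\pi)^m$.*

The connection of this inequality with Gaussian concentration goes back to Artstein-Avidan, Klartag and Milman (2004); see also Fathi (2018). We use it in the following form.

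**LEMMA 2.9.** *Let $D\subset\mathbb R^m$ be a bounded Borel set of positive measure, disjoint from $r\mathbb S_0+\varepsilon\mathbb B$, and let $a=E(W^m\mid W^m\in D)$. Then*

$$P(W^m\in D)\le\exp(-r^2/2-\Psi(a,\varepsilon)).$$

PROOF. Take

$$g_1(x)=1_D(a+x)e^{-|a+x|_H^2/2},\qquad g_2(y)=1_{\{\|y\|\le\varepsilon\}}e^{r^2/2+\langle a,y\rangle-|y|_H^2/2}.$$

Where both are positive, $|a+x-y|_H^2\ge r^2$, which is the hypothesis of Fact 2. Thus

$$P(W^m\in D)\,e^{r^2/2}\,E[e^{\langle a,W^m\rangle};\|W^m\|\le\varepsilon]\le1.$$

Finally, $\langle a,W^m\rangle=\int\dot a\,dW$ and $\|W^m\|\le\|W\|$. □

PROOF OF THEOREM 2.1. By passing to subsequences, we may suppose that $b\to b_0\in[0,\infty]$.

STEP 1. Let $b_0=\infty$. Ultimately $Z(b)\sigma=b\sigma/4=:\varepsilon_0\le r/2$, and $1+\varepsilon_0^{-2}=o(r\varepsilon_0)$. Use Lemmas 2.3 and 2.4 with radius $(1+\eta/2)\varepsilon_0$. The first, applied to $(1-\eta\varepsilon_0/(2r))F$, gives (2.5). The second gives (2.6), because $R-r=o(\varepsilon_0)$.

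From now on $b_0<\infty$. In Steps 2 and 3 we fix $Z(b_0)<z_1<z_2<z$ and prove (2.5) and (2.6) with radius $z\sigma$. This suffices by the continuity of $Z$. The radii $z_1\sigma$ and $z_2\sigma$ ultimately satisfy (2.11) with some positive constant in place of $\eta$.

STEP 2. Take any sequence $F\in r\mathbb S_0$, and let $F_1$ be given by Lemma 2.2 with radius $(z-z_2)\sigma$. It is enough to prove, along a subsequence, that $P(\|X-F_1\|\le z_2\sigma)\ge e^{-r^2/2}$. Lemma 2.3 gives this unless $|F_1|_H^2\ge r^2-Cr^{2/3}$. In that case (2.10) gives $\|F_1\|_*=O(r)$, so we may assume that $F_1/r\to f\in\mathcal C_K$ in $H$, for some $K$.

Let $A=\{x\in\mathbb R^m:\|x-F_1^m\|\le z_1\sigma\}$. By (2.19) and Lemma 2.8,

$$P(W^m\in A)\ge P(\|W-F_1\|\le z_1\sigma)\ge\exp\big(-r^2/2+(|\chi(f)|+c_f)r^{2/3}\big).$$

Apply (2.17) with $\eta<\min(c_f/2,z_2-z_1)$. Ultimately $P(X\in A^+)\ge e^{-r^2/2}$. Since $\|F_1-F_1^m\|=o(\sigma)$, we also have $A^+\subset F_1+z_2\sigma\mathbb B$. This proves (2.5).

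STEP 3. By Lemma 2.4, outside an event of probability $e^{-1-r^2/2}$, there is an $F$ with $\|X-F\|\le z_1\sigma$ and $|F|_H^2\le r^2+Cr^{2/3}$. Apply Lemma 2.2 to $F$ with radius $(z-z_1)\sigma$. If $X\notin r\mathbb S_0+z\sigma\mathbb B$, then $|F_1|_H>r$, and (2.10) gives $\|F_1\|_*\le Kr$ for a fixed $K$. So $X$ is within $O(\sigma)$ of $r\mathcal C_K$.

For $f\in\mathcal C_K$, take $c_f,\delta_f$ from Lemma 2.8 applied at $z_1$. Use Lemma 2.5 with $\eta=\min(c_f/2,z-z_1)$, with a sufficiently small $\delta=\delta(f)\le\delta_f/2$, and with

$$A_f=\{x\in\mathbb R^m:\|x-rf\|\le\delta r,\ x\notin r\mathbb S_0+z\sigma\mathbb B\}.$$

The open set $A_f^+$ is disjoint from $r\mathbb S_0+z_1\sigma\mathbb B$. If it is nonempty, its Gaussian barycenter lies in the convex set $rf+\delta_fr\mathbb B$. Lemmas 2.8 and 2.9 yield

$$P(W^m\in A_f^+)\le\exp\big(-r^2/2-(|\chi(f)|+c_f)r^{2/3}\big).$$

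By (2.16), $P(X\in A_f)=o(e^{-r^2/2})$. Finitely many of the balls $f+\frac12\delta(f)\mathbb B$ cover $\mathcal C_K$. Hence $P(X\notin r\mathbb S_0+z\sigma\mathbb B)\le(e^{-1}+o(1))e^{-r^2/2}$, which proves (2.6).

STEP 4. Let $0<z<z_1<z_2<z_*(b_0)$. Since $\mathcal A$ is symmetric, there is an $f\in H$ with $\dot f=\phi\in\mathcal A$ and

$$z_2^{-2}\int_0^1\mu(z_2^3\dot\phi)+\chi(f)<0.$$

The process $W-W^m$ is independent of $W^m$, and its norm is $O_P((m^{-1}\log m)^{1/2})=o_P(\sigma)$. So, ultimately,

$$P(\|W^m-rf\|\le z_1\sigma)\le2P(\|W-rf\|\le z_2\sigma).$$

Combining this with (2.19), Lemma 2.6 and (2.16) for a small $\eta$, we get $P(\|X-rf\|\le z\sigma)=o(e^{-r^2/2})$. This proves (2.7). □

## 3. Exact rates in the Strassen-type laws for the increments.

We now state the main theorem. Fix $\tau\in\{1,2\}$, and set

$$b_n=\frac{\tau(2L_n)^{7/6}}{(na_n)^{1/2}},\qquad\rho_n=(2L_n)^{-2/3}Z(b_n).\tag{3.1}$$

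**THEOREM 3.1.** *Under the CRS conditions, for every $0<\eta<1$, almost surely for all large $n$,*

$$|\Delta_n^{(\tau)}-\rho_n|\le\eta\rho_n+\frac{6\log\log n}{L_n}.\tag{3.2}$$

*If (S.4) also holds, then $\Delta_n^{(\tau)}/\rho_n\to1$ almost surely.*

We assume the CRS conditions for the rest of this section. The probability space is taken complete, so that the events below, which involve projections of Borel sets, are measurable.

It is simplest to work without normalization. For $0\le x\le n(1-t)$, put

$$G_n(t;x)=\begin{cases}n(\mathbb U_n(t+x/n)-\mathbb U_n(t))-x,&\tau=1,\\ n(\mathbb V_n(t+x/n)-\mathbb V_n(t))-x,&\tau=2.\end{cases}\tag{3.3}$$

Let $\mathbb K_r$ be the set of absolutely continuous $F$ on $[0,\infty)$ with $F(0)=0$ and $\int\dot F^2\le r^2$. Its restrictions to $[0,m]$ are the functions $rm^{1/2}f(\cdot/m)$, $f\in\mathbb S_0$. For $F\in\mathbb K_r$ we have $|F(x)-F(y)|\le r|x-y|^{1/2}$. Since $G_n(t;x)+x$ is nondecreasing in $x$, it follows that

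$$\sup_{y\le x\le y+d}|G_n(t;x)-F(x)|\le\max_{x\in\{y,y+d\}}|G_n(t;x)-F(x)|+d+rd^{1/2}.\tag{3.4}$$

Write $m_n=na_n$, $r_n=(2L_n)^{1/2}$ and

$$w_n=\rho_nr_nm_n^{1/2}\ge\max\{\tau r_n^2/4,\ z_*(0)r_n^{-1/3}m_n^{1/2}\}.\tag{3.5}$$

Define also

$$r_n^\pm=(2L_n\pm20\log\log n)^{1/2}\sim r_n.\tag{3.6}$$

Ultimately $L_n\le\log n=o(m_n)$, so Theorem 2.1 applies to any integers $m\sim m_n$ and any $r\sim r_n$. By Lemma 2.1(ii), its threshold, in the units of the partial sums, is then $Z(b)\sigma m^{1/2}\sim w_n$. Measuring the distance from the polygon to an element of $\mathbb K_r$ only at the nodes changes it by at most $r=o(w_n)$.

For $\tau=1$, our first lemma is essentially Lemma 2.1 of Deheuvels and Mason (1992).

**LEMMA 3.1.** *Let $Y_{n,k}=G_n((k-1)/n;1)$, $1\le k\le n$. For any set $J$ of at most $n/2$ indices, the law of $(Y_{n,k})_{k\in J}$ is at most $C_0$ times the law of $(Y_k)_{k\in J}$, where $C_0$ is absolute.*

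PROOF. If $\tau=1$, the variables $Y_{n,k}+1$ are distributed as $n$ Poisson variables conditioned to have sum $n$. If $\tau=2$, they are distributed as the first $n$ of $n+1$ exponential variables conditioned to have sum $n$. The likelihood ratio is thus a value of the mass function or density of the sum outside $J$, divided by that of the full sum at $n$. By Stirling's formula, the numerator is at most $Cn^{-1/2}$ and the denominator is at least $cn^{-1/2}$. □

**LEMMA 3.2.** *Almost surely for large $n$, every $F\in\mathbb K_{r_n^-}$ is within $(1+\eta)w_n$, on $[0,m_n]$, of some $G_n(t;\cdot)$ with $t\le1/2$.*

PROOF. Put $M=\lceil m_n\rceil$ and $r=r_n^-$. Ultimately the first $n/2$ indices contain at least $1/(5a_n)$ disjoint blocks of length $M$. Fix $F\in\mathbb K_r$. By (2.5) and Lemma 3.1, the probability that no block has all its partial sums within $(1+\eta/2)w_n$ of $F$ is at most

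$$C_0\exp\big(-e^{-r^2/2}/(5a_n)\big)=C_0\exp\big(-(\log n)^{10}/5\big).$$

Being contained in a Hölder ball of exponent $1/2$, $\mathbb S_0$ has an $L_n^{-1}$-net with at most $\exp(CL_n^2)$ points. The union bound over the corresponding functions $F$ is summable in $n$. The error due to the net is $rM^{1/2}/L_n=o(w_n)$. The Borel–Cantelli lemma and (3.4) with $d=1$ finish the proof. □

We next control all locations $t$ for a fixed $n$. Let $A_n(M,v)$ be the event that, for some $t\in[0,1]$, no element of $\mathbb K_{r_n^+}$ is within $v$ of $G_n(t;\cdot)$ on $[0,\min(M,n(1-t))]$. Let $B_n(M,v,F)$ be the event that, for some $t\in[0,1-M/n]$, the function $G_n(t;\cdot)$ is within $v$ of $F$ on $[0,M]$.

**LEMMA 3.3.** *If $M\sim m_n$, then $P(A_n(M,(1+\eta)w_n))=O((\log n)^{-7})$. Along any subsequence with $\limsup b_n\le b_*$, there are also nonrandom $F_n\in\mathbb K_{r_n^+}$ such that $P(B_n(M,(1-\eta)w_n,F_n))=O((\log n)^{-7})$.*

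PROOF. Put $r=r_n^+$ and $d=\lceil m_n/(\log n)^3\rceil$, so that $rd^{1/2}=o(w_n)$. Let $\mathcal D$ consist of $n$ and the multiples of $d$ in $[0,n]$. Then $|\mathcal D|e^{-r^2/2}=O((\log n)^{-7})$. We may therefore discard an event of probability $O(e^{-r^2/2})$ for each point of $\mathcal D$.

Given $t$, let $i$ be the least point of $\mathcal D$ with $i\ge nt$, and let $h=i-nt<d$. We have $G_n(t;h+x)=G_n(t;h)+G_n(i/n;x)$. We first show that, after discarding such events,

$$\sup_{0\le x\le h}|G_n(t;x)|\le\eta w_n/4\quad\text{for all }t.\tag{3.7}$$

If $d=1$ and $\tau=2$, the supremum is at most 1, since $\mathbb V_n$ is constant on $((i-1)/n,i/n]$. If $d=1$ and $\tau=1$, it is at most $Y_{n,i}+2$ when $h>0$. The claim then follows from Lemma 3.1, the bound $w_n\ge r_n^2/4$ and the superexponential decay of the Poisson tail.

If $d\ge2$, the supremum is at most $2+2\max_{j\le i-i_0}|G_n(i_0/n;j)|$, where $i_0$ precedes $i$ in $\mathcal D$. By Lemma 3.1 and Bernstein's maximal inequality, this exceeds $\eta w_n/4$ with probability at most $C\exp(-c\min(w_n^2/d,w_n))$. In this case $m_n\ge(\log n)^3$, and (3.5) shows that $\min(w_n^2/d,w_n)/r^2\to\infty$. This proves (3.7).

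By (2.6) and Lemma 3.1, we may also assume the following for every $i\in\mathcal D$: the sequence $G_n(i/n;j)$, $j\le\min(\lceil M\rceil,n-i)$, is within $(1+\eta/2)w_n$ of some $F\in\mathbb K_r$. By (3.4) and (3.7), $G_n(t;\cdot)$ is then within $(1+\eta)w_n$ of $F((\cdot-h)_+)\in\mathbb K_r$ on the required interval. This is the first assertion.

For the second, note that $z_*(b_n)\sim Z(b_n)$ along the subsequence. Choose $F_n$ by (2.7), with $\lfloor M\rfloor-d$ steps and $\eta/4$ in place of $\eta$. Under (3.7), the event $B_n$ implies that, for some $i\in\mathcal D$,

$$\max_{j\le\lfloor M\rfloor-d}|G_n(i/n;j)-F_n(j)|\le(1-3\eta/4)w_n+rd^{1/2}\le(1-\eta/2)w_n.$$

For each $i$, this has probability at most $C_0e^{-r^2/2}$. □

We now block along $n_k=\lfloor\exp(k^{1/5})\rfloor$. For $n_{k-1}<n\le n_k$, write $N=N(n)=n_k$. The argument is of Ottaviani type, like Lemma 3.4 of Deheuvels and Mason (1992). For quantiles we follow the order statistics as observations are added, so no Bahadur representation is needed.

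**LEMMA 3.4.** *Almost surely for all large $n$, the following hold on $[0,m_n]$.*

(i) *Every $G_n(t;\cdot)$, $0\le t\le1-a_n$, is within $(1+\eta)w_n$ of $\mathbb K_{r_N^+}$.*

(ii) *If $b_n\le b_*$, some element of $\mathbb K_{r_N^+}$ is at distance at least $(1-\eta)w_n$ from all these functions.*

PROOF. Put $\gamma=(\log N)^{-4}$, $m=m_N$, $r=r_N^+$ and $w=w_N$. For large $k$, we have $\gamma':=N/n-1\le\gamma$. By (S.1),

$$m/(1+\gamma)\le m_n\le m,\qquad L_N-\gamma\le L_n\le L_N.\tag{3.8}$$

Thus $w_n\sim w$ and $b_n\sim b_N$, uniformly in the block.

Let $\Omega_n$ be the event that $G_n(t;m_n)\le m_n$ for all $t\le1-a_n$. By monotonicity, Lemma 3.1 and Chernoff's bound, $P(\Omega_n^c)\le Cne^{-cm_n}$. This is summable by (S.3).

Condition on $U_1,\dots,U_n$, suppose that $\Omega_n$ holds, and fix $t\le1-a_n$. For $0\le x\le m_n$, put

$$u=t,\ \ y(x)=x\quad(\tau=1),\qquad u=\mathbb V_n(t),\ \ y(x)=x+G_n(t;x)\quad(\tau=2).$$

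Then $0\le y(x)\le2m$. Define

$$D(x)=\#\{n<i\le N:u<U_i\le u+y(x)/n\}-\gamma'y(x).$$

Apply Doob's inequality to the usual martingale of the empirical process of the new observations. With conditional probability at least $1/2$, it gives

$$\sup_{x\le m_n}|D(x)|\le C(\gamma m)^{1/2}.\tag{3.9}$$

We now express the old increment through the larger sample. If $\tau=1$, let $t'=t$ and $s(x)=(1+\gamma')x$. Then

$$G_N(t';s(x))=G_n(t;x)+D(x).$$

If $\tau=2$, let $t'=\mathbb U_N(u)$. Let $j(x)$ and $s(x)$ count the points in $(u,u+y(x)/n]$ among the first $n$ and the first $N$ observations, respectively. Then $|j(x)-x|\le1$, and

$$s(x)=j(x)+\gamma'y(x)+D(x),\qquad G_N(t';s(x))=G_n(t;x)+x-j(x)-D(x).$$

In both cases $s$ is nondecreasing, $s(0)=0$ and $t'+s(m_n)/N\le1$. Under (3.9), $|s(x)-x|\le d_k:=C(1+\gamma m)$, where we take $C\ge1$. Hence $s(m_n)$ lies between $M^-=m-2d_k$ and $M^+=m+2d_k$, and $M^\pm\sim m$. Since $\gamma=O(r^{-8})$, (3.5) gives $rd_k^{1/2}=o(w)$. Therefore, uniformly in $x\le m_n$ and $F\in\mathbb K_r$,

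$$G_N(t';s(x))-F(s(x))=G_n(t;x)-F(x)+o(w).\tag{3.10}$$

If (i) fails at $t$, then (3.9) and (3.10) force the event $A_N(M^+,(1+\eta/2)w)$. Decompose according to the first $n$ in the block at which $\Omega_n$ holds and (i) fails. The probability that such an $n$ exists is at most

$$2P\big(A_N(M^+,(1+\eta/2)w)\big)=O(k^{-7/5}).$$

This is summable, and (i) follows.

For (ii), consider the blocks containing an $n$ with $b_n\le b_*$. Take $F_N$ from Lemma 3.3, applied with $M^-$ and $\eta/2$. Suppose that $G_n(t;\cdot)$ is within $(1-\eta)w_n$ of $F_N$ on $[0,m_n]$. The increments of $y$ over intervals of length at most 1 are then $O(w)$. Under (3.9), consecutive points among $s(0),s(1),\dots,s(\lfloor m_n\rfloor),s(m_n)$ are therefore at distance

$$O\big(1+\gamma w+(\gamma m)^{1/2}\big)=o(w).$$

As $r^2=O(w)$, (3.4) and (3.10) force $B_N(M^-,(1-\eta/2)w,F_N)$. The same decomposition and the Borel–Cantelli lemma give (ii). □

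It remains to show that the term $b/4$ in (2.3) is attained. The reason is different for the two processes.

**LEMMA 3.5.** *Almost surely for large $n$, $\Delta_n^{(\tau)}\ge(1-\eta)(2L_n)^{-2/3}b_n/4$.*

PROOF. In the units of (3.3), the claimed bound is $(1-\eta)\tau r_n^2/4$.

For $\tau=1$, take $x_0=r_n^2/4\le m_n$ and $F(x)=-2\min(x,x_0)\in\mathbb K_{r_n}$. For every $t$, we have $G_n(t;x_0)-F(x_0)\ge-x_0+2x_0=r_n^2/4$.

For $\tau=2$, Lemma 3.1 gives

$$P\Big(\max_{k\le n/2}(Y_{n,k}+1)\le(1-\eta)\log n\Big)\le C_0(1-n^{\eta-1})^{\lfloor n/2\rfloor},$$

which is summable. So ultimately, for some $k\le n/2$,

$$G_n((k-1)/n;0+)=Y_{n,k}+1\ge(1-\eta)r_n^2/2.$$

Every $F\in\mathbb K_{r_n}$ has $F(0+)=0$, and the bound follows. □

PROOF OF THEOREM 3.1. Rescale $[0,m_n]$ to $[0,1]$ and divide by $r_nm_n^{1/2}$. The functions $G_n(t;\cdot)$, $0\le t\le1-a_n$, become $\mathcal F_n^{(\tau)}$, the radius $w_n$ becomes $\rho_n$, and $\mathbb K_r$ becomes $(r/r_n)\mathbb S_0$. For $r=r_n^-$ or $r=r_N^+$, the last set is within Hausdorff distance

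$$|r/r_n-1|=(5+o(1))L_n^{-1}\log\log n$$

of $\mathbb S_0$, by (S.2), (3.6) and (3.8).

Lemmas 3.2 and 3.4(i) now give the upper bound on $\Delta_n^{(\tau)}$ in (3.2). The lower bound follows from Lemma 3.4(ii) when $b_n\le b_*$, and from Lemma 3.5 when $b_n>b_*$. Under (S.4), the last term of (3.2) is $o(L_n^{-2/3})$, hence $o(\rho_n)$. □

**REMARK 3.1.** The proof identifies a half of (1.3) that attains the rate. For $\tau=1$, the covering radius alone satisfies (3.2). For $\tau=2$, the covering radius does so when $b_n\le b_*$, and the clustering radius does so when $b_n>b_*$.

**REMARK 3.2.** For $\tau=1$, Lemma 3.5 uses only the monotonicity of $\mathbb U_n$. The same obstruction is used in the preprint arXiv:2612.19842 to bound the error of Gaussian couplings from below.

## 4. Applications.

### 4.1. The three ranges of bandwidths.

Put $\kappa=2^{-2/3}z_*(0)$ and $c_*=2^{7/3}b_*^{-2}$.

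**COROLLARY 4.1.** *Under the CRS conditions, the following hold almost surely for $\tau=1,2$.*

(i) *If $na_n/(\log n)^{7/3}\to\infty$ and (S.4) holds, then*

$$\lim_{n\to\infty}L_n^{2/3}\Delta_n^{(\tau)}=\kappa.$$

(ii) *If $na_n/(\log n)^{7/3}\to c\in(0,\infty)$, then*

$$\lim_{n\to\infty}(2\log n)^{2/3}\Delta_n^{(\tau)}=Z(2^{7/6}\tau c^{-1/2}).$$

(iii) *If $\limsup na_n/(\log n)^{7/3}\le\tau^2c_*$, then*

$$\lim_{n\to\infty}\Big(\frac{na_n}{\log n}\Big)^{1/2}\Delta_n^{(\tau)}=\frac\tau{\sqrt8}.$$

PROOF. In (i), $b_n\to0$. In (ii) and (iii), $L_n\sim\log n$, so (S.4) holds automatically. In (ii), $b_n\to2^{7/6}\tau c^{-1/2}$, and in (iii), $\liminf b_n\ge b_*$. Apply Theorem 3.1 and Lemma 2.1. □

Thus the two processes have the same constant in case (i). For CRS sequences with $na_n=o((\log n)^{7/3})$, the quantile increments are asymptotically twice as far from $\mathbb S_0$ as the empirical increments.

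**REMARK 4.1.** Let $v_0$ be the positive zero of $\mu$. Testing (2.2) with $\phi(s)=\sqrt3(1-s)$ gives $4\kappa^3=z_*(0)^3\ge v_0/\sqrt3$. Jensen's inequality and $\int|\dot\phi|\ge1$ give $4\kappa^3\le v_0$.

### 4.2. Lipschitz functionals of the increments.

Theorem A is usually applied through a functional of the increments, such as an oscillation modulus or an integral against a kernel of bounded variation. Theorem 3.1 gives the worst-case error over all Lipschitz functionals. Let $\mathcal L$ be the class of real functionals on the bounded functions on $[0,1]$ that are 1-Lipschitz for $\|\cdot\|$.

**COROLLARY 4.2.** *Under the CRS conditions and (S.4),*

$$\lim_{n\to\infty}\rho_n^{-1}\sup_{\Theta\in\mathcal L}\Big|\sup_{g\in\mathcal F_n^{(\tau)}}\Theta(g)-\sup_{f\in\mathbb S_0}\Theta(f)\Big|=1\quad\text{a.s.}$$

PROOF. The supremum over $\mathcal L$ is at most $\Delta_n^{(\tau)}$. The choices $\Theta=\inf_{f\in\mathbb S_0}\|\cdot-f\|$ and $\Theta=-\|\cdot-f\|$, $f\in\mathbb S_0$, show that it equals $\Delta_n^{(\tau)}$. □

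### 4.3. Conclusion.

Two limitations should be noted. For CRS sequences violating (S.4), the bound (3.2) remains valid, but we do not obtain an equivalent of $\Delta_n^{(\tau)}$. Also, the constants $\kappa$ and $c_*$ are characterized through the variational problem (2.2) and are not evaluated in closed form.
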